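\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\viol}{viol}
\newcommand{\EA}{(1+1)~EA\xspace}
\newcommand{\SAT}{\textsc{Max-2-Sat}\xspace}
\newcommand{\eps}{\varepsilon}

\title{The Configuration Landscapes of Global Mutation:\\
Unimodal for All Linear Functions, Arbitrary for \SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is known that a simple algorithm configurator can tune the mutation rate $\chi/n$ of the \EA for \textsc{Ridge} and \textsc{LeadingOnes}, because comparing the best fitness found within a cutoff time yields a unimodal parameter landscape. We ask how far this extends, and prove that the answer changes completely between degree one and degree two. For every linear function, every fixed grid of values for $\chi$ and every cutoff time above a large constant times $n$, the landscape is unimodal up to one undecided pair of neighbours, and the best rate never increases with the cutoff time. This follows from a formula for the time needed to reach any fitness target on any linear function, which is tight including the leading constant. If the weights differ by a factor of at most $W\le n$, then cutoff times of order $n\log W$ are sufficient to identify the rate with the best optimisation time, and in general necessary. In contrast, every Lipschitz family of performance curves, indexed by $\chi$, is realised asymptotically by \SAT instances without local optima. Hence the mutation rates can be ranked arbitrarily and independently at polynomially many cutoff times, and finding a good rate by comparisons can require exhaustive search.
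\end{abstract}

\section{Introduction}

The parameters of a search heuristic are usually set by an algorithm configurator such as ParamILS~\cite{paramils}, which runs candidate configurations up to a cutoff time and moves towards those that do well. This practice rests on two assumptions. The parameter landscape must have a gradient that can be followed, and truncated runs must be informative about longer ones.

Neither assumption is well understood. Kleinberg \emph{et al.}~\cite{sp} showed that popular configurators do badly when performance is chosen by an adversary. On the other hand, Pushak and Hoos~\cite{pushak} found experimentally that the landscapes of solvers for SAT, MIP and TSP are mostly unimodal. One possible explanation is that natural parameters of natural algorithms are unable to produce adversarial landscapes.

Hall, Oliveto and Sudholt gave rigorous evidence in this direction, first for the neighbourhood size of local search~\cite{hos19,hos22} and then for the mutation rate $\chi/n$ of the \EA~\cite{hos20}. In the latter work they compared rates by the best fitness found within the cutoff time. They proved that the landscape is unimodal for \textsc{Ridge}. For \textsc{LeadingOnes} they proved the same, with computer assistance, on a grid of thirty rates and for almost all quadratic cutoff times, and they found that shorter cutoff times favour higher rates. Their configurator ParamRLS-F is therefore efficient on both functions, even at cutoff times for which optimisation times carry no information. This leaves a basic question open. Are these findings properties of global mutation, or of the two benchmarks?

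To answer it for a broad class of problems, one needs the performance of every rate at every stage of a run, including the leading constant. To our knowledge this has not been available even for linear functions. Witt~\cite{witt} proved that their expected optimisation time is $(1\pm o(1))(e^\chi/\chi)\,n\ln n$ whatever the weights, and Doerr, Janett and Lengler~\cite{djl} extended this to other unbiased operators. Before the optimum is reached, however, the weights matter. Lengler and Spooner~\cite{ls} gave bounds for general linear functions in the fixed-budget setting of Jansen and Zarges~\cite{jz}, but the sharp results that we know of concern particular functions, namely \textsc{OneMax} and \textsc{BinVal}~\cite{ls,bddv,ks}.

In this paper we show that the findings hold for all linear functions and can fail in every possible way for quadratic ones.

For linear functions we determine the time to reach an arbitrary fitness target, up to a factor $1+\eps$ and an additive $O(n)$, with exponential tail bounds (Theorem~\ref{thm:time}). The result covers a wide class of unbiased mutation operators, and the asymptotic form of Witt's theorem is the case in which the target is the optimum. We deduce that the landscape is unimodal, up to one pair of neighbours, for every linear function and every cutoff time $\kappa\ge Cn$. The best rate is non-increasing in $\kappa$, and ParamRLS-F locates it efficiently (Theorem~\ref{thm:landscape}). We also determine how long runs must be to reveal the rate $1/n$, which minimises the optimisation time. If the weights are within a factor $W\le n$ of each other, the worst-case answer is $\Theta(n\log W)$. On \textsc{BinVal}, cutting runs to a fraction $1/b$ of the optimisation time makes the tuned rate $b$ times too large (Theorem~\ref{thm:cutoff}).

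For quadratic functions we prove a universality theorem. Prescribe, for each $\chi$ in an interval, an optimisation time and a non-decreasing curve of fitness against time, subject to a Lipschitz condition. Then there is a single \SAT instance without local optima on which the \EA, from a uniformly random start, follows the curve prescribed for its rate (Theorem~\ref{thm:universal}). Thus the adversarial scenario occurs for the most standard parameter of the simplest evolutionary algorithm. The closest earlier constructions control the position of the optimal rate. Jansen and Wegener~\cite{jw} designed a function that calls for a rate of order $(\log n)/n$, and Kelley~\cite{kelley1,kelley2} showed that optimal rates are dense among the constant rates and among the rates $\chi/n$ with $\chi\ge1$. Buzdalov and Doerr~\cite{bd} observed a multimodal dependence on the rate numerically, for a variant of the $(1+\lambda)$~EA. Our construction controls the whole landscape, for all cutoff times at once.

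Several of our tools come from elsewhere. The potential functions are truncated versions of Witt's~\cite{witt}, which build on adaptive drift analysis~\cite{dg}; the new step is to couple a family of them in a triangular system. Passing from fixed-target times to fixed budgets is due to Doerr \emph{et al.}~\cite{djwz}. The monotonicity proof is a supermodularity argument in the style of Topkis~\cite{topkis}, and the constraints of our \SAT instances form an event structure~\cite{npw}. The longer proofs are given in the appendix.

\section{Preliminaries}

We describe the configuration problem, the configurator, the target algorithm and the two problem classes in turn. We write $[i]=\{1,\dots,i\}$ and $\ln^+y=\max\{0,\ln y\}$.

\subsection{The Algorithm Configuration Problem}

We use the setting of~\cite{hos20}. The parameter space is a finite set $\Theta\subset(0,\infty)$ of at least two values for $\chi$. Consecutive values are \emph{neighbours}, and distances in $\Theta$ are counted in steps between neighbours.

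A \emph{comparison} of two values consists of $r\ge1$ independent rounds. In each round both values are run for $\kappa$ iterations, where $\kappa$ is the \emph{cutoff time}. Under the \emph{Best fitness} metric the round is won by the value with the higher final fitness or, if these are equal, by the value that reached this fitness first. The value that wins more rounds wins the comparison, and remaining ties are broken at random. Under the \emph{Optimisation time} metric a run is judged only by the time at which it finds an optimum. For $\kappa=\infty$ the two metrics decide a round in the same way.

Our results hold for every $r$. Indeed, if a value fails to win a round with probability at most $\xi$, then by Markov's inequality it fails to win the comparison with probability at most $2\xi$.

\subsection{The Configurator: ParamRLS-F}

ParamRLS-F~\cite{hos19,hos20} maintains an \emph{active value}, initially uniform in $\Theta$. In each step it proposes the next smaller or the next larger value, with probability $1/2$ each. A proposal outside $\Theta$ is rejected. Otherwise the winner of a Best fitness comparison between the two values becomes active.

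\subsection{The Target Algorithm: The \EA}

The \EA maximises $f\colon\{0,1\}^n\to\mathbb R$ from a uniformly random point $x_0$. In iteration $t$ it draws a set $F\subseteq[n]$ independently of the past and flips these bits of $x_{t-1}$. The offspring becomes $x_t$ if its fitness is at least $f(x_{t-1})$, and otherwise $x_t=x_{t-1}$. \emph{Standard bit mutation} puts each bit into $F$ independently with probability $\chi/n$.

The \emph{deficit} of $x$ is $g(x)=\max f-f(x)$. For $D\ge0$, let $T(D)$ be the first $t$ with $g(x_t)\le D$. The optimisation time is $T=T(0)$.

Our first theorem allows more general operators. For $\beta\ge1$, call an operator \emph{$\beta$-regular} if the law of $F$ is invariant under permutations of $[n]$ and
\[
\Pr(|F|=1)\ge 1/\beta,\qquad \Pr(\{1,2\}\subseteq F)\le\beta/n^2 .
\]
Define $\rho_i=n\Pr(F\cap[i]=\{1\})$ for $i\in[n]$. Then $\rho_n=\Pr(|F|=1)$ and $\rho_i-\rho_{i+1}=n\Pr(F\cap[i+1]=\{1,i+1\})$, so
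\begin{equation}\label{eq:rho}
0\le\rho_i-\rho_{i+1}\le\beta/n,\qquad 1/\beta\le\rho_i\le2\beta .
\end{equation}
For standard bit mutation, $\rho_i=\rho_i(\chi)=\chi(1-\chi/n)^{i-1}$. If $\Theta$ is fixed and $n$ is large, all its rates are $\beta$-regular for a common constant $\beta$.

\subsection{Problem Classes: Linear Functions and \SAT}

A \emph{linear function} is $f(x)=\sum_{j=1}^n w_jx_j$ with non-zero weights. By the symmetry of the algorithm we may assume $w_1\ge\dots\ge w_n>0$. The weights may depend on $n$ in any way. \textsc{OneMax} has $w_j=1$ and \textsc{BinVal} has $w_j=2^{n-j}$.

A \SAT instance is a list of clauses with at most two literals each, where repetitions are allowed. The fitness is the number of satisfied clauses, a polynomial of degree at most two. The instance \emph{has no local optima} if every non-optimal point can be strictly improved by flipping one bit.

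\section{Tuning the \EA for Linear Functions}\label{sec:linear}

We first determine the performance of the target algorithm. For $i\in[n]$ and $D>0$ let
\begin{equation}\label{eq:Lambda}
S_i(D)=\sum_{j=1}^n\min\Bigl\{1,\frac{w_i}{D},\frac{w_j}{D}\Bigr\},\qquad
\ell_i(D)=\ln^+S_i(D),\qquad
\Lambda(D)=\max_{i\in[n]}\frac{\ell_i(D)}{\rho_i}.
\end{equation}
We have $S_i(D)=n$ for $0<D\le w_n$, and we put $S_i(0)=n$. Thus $\Lambda$ is continuous and non-increasing on $[0,\infty)$, and it vanishes for large $D$. For standard bit mutation we write $\Lambda(\chi,D)$ and $T_\chi(D)$.

\begin{theorem}\label{thm:time}
For all $\beta\ge1$ and $0<\eps\le1$ there are $C,c>0$ such that the following holds for every $n\ge2$, every linear function, every $\beta$-regular operator and all $D,s\ge0$:
\begin{enumerate}[(i)]
\item $\Pr\bigl(T(D)>(1+\eps)\,n\Lambda(D)+sn\bigr)\le Ce^{-cs}$,
\item $\Pr\bigl(T(D)<n\Lambda(D)-sn\bigr)\le Ce^{-cs}$.
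\end{enumerate}
In particular, for fixed $\beta$ we have $\E[T(D)]=(1\pm o(1))\,n\Lambda(D)$ whenever $\Lambda(D)\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:linear}. To see where the formula comes from, cap all weights at $\min\{D,w_i\}$. The capped deficit starts near $DS_i(D)/2$ and has to fall to $D$. The first $i$ bits all carry the largest capped weight, so repairing one bit helps only if none of them is spoilt. Once 0-bits are rare, the capped deficit therefore shrinks at a relative rate of at most about $\rho_i/n$. Each index $i$ gives a lower bound in this way, and the theorem says that the largest of them is the truth.

For $D=0$ the formula gives $\Lambda=(\ln n)/\rho_n$, as in~\cite{witt,djl}. Note also that each $\rho_i$ is linear in the distribution of $|F|$. Hence $\Lambda(D)$ is a convex function of this entire distribution, for every target.

\subsection{Analysis of ParamRLS-F Tuning for Linear Functions}

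In the rest of this section $\Theta$ is fixed and $n$ is sufficiently large. For a cutoff time $\kappa\ge1$, let $D_\kappa$ be the smallest $D\ge0$ with $\min_{\chi\in\Theta}\Lambda(\chi,D)\le\kappa/n$. Let $\chi^*(\kappa)$ be the smallest minimiser of $\Lambda(\cdot,D_\kappa)$ on $\Theta$. Up to the error terms of Theorem~\ref{thm:time}, $D_\kappa$ is the best deficit attainable in time $\kappa$, and $\chi^*(\kappa)$ is the value that attains it first. We write
\[
\xi(\kappa)=C\exp\bigl(-c\min\{\kappa/n,\ \ln n\}\bigr),
\]
where $C,c>0$, like $C'$ below, are suitable constants that depend only on $\Theta$.

\begin{theorem}\label{thm:landscape}
Consider ParamRLS-F tuning the \EA for any linear function with any cutoff time $\kappa$. There is a pair of neighbours $P\subseteq\Theta$ with $\chi^*(\kappa)\in P$ such that the following holds.
\begin{enumerate}[(i)]
\item For every pair of neighbours other than $P$, the value closer to $P$ wins a comparison with probability at least $1-\xi(\kappa)$.
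\item If $\kappa\ge C'n$, the active value enters $P$ after at most $3|\Theta|$ steps in expectation. After $k$ steps it lies in $P$ with probability at least $1-2^{|\Theta|}(7/8)^k-8\xi(\kappa)$.
\item The value $\chi^*(\kappa)$ is non-increasing in $\kappa$. If $1\in\Theta$, then $\chi^*(\kappa)\ge1$.
\end{enumerate}
\end{theorem}

The undecided pair accounts for the cutoff times at which the optimum passes from one value to the next. We need two lemmas. The first collects the properties of $\Lambda$ that shape the landscape.

\begin{lemma}\label{lem:shape}
There is $0<\delta\le1$, depending only on $\Theta$, such that for every linear function and all $a,b,a'\in\Theta$:
\begin{enumerate}[(i)]
\item if $b$ lies strictly between $a$ and $a'$, then $\max\{\Lambda(a,D),\Lambda(a',D)\}\ge(1+\delta)^2\Lambda(b,D)$ for all $D\ge0$;
\item if $a<b$ and $D'\le D$, then $\Lambda(b,D)\,\Lambda(a,D')\le\Lambda(a,D)\,\Lambda(b,D')$.
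\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\Lambda(b,D)>0$. Then $\ln(\chi\Lambda(\chi,D))$ is the maximum of the functions $\ln\ell_i(D)-(i-1)\ln(1-\chi/n)$ over all $i$ with $\ell_i(D)>0$, so it is convex in $\chi$. Writing $b=\theta a+(1-\theta)a'$, we obtain
\[
\Lambda(b,D)\le\frac{a^\theta (a')^{1-\theta}}{b}\,\max\{\Lambda(a,D),\Lambda(a',D)\}.
\]
The fraction is less than $1$ by the inequality of arithmetic and geometric means, and $\Theta$ has only finitely many triples.

(ii) We may assume $D'>0$. We first show that
\begin{equation}\label{eq:tp}
\ell_k(D)\,\ell_i(D')\le\ell_i(D)\,\ell_k(D')\qquad\text{for } i\le k .
\end{equation}
This is trivial if $\ell_k(D)=0$. Otherwise all four terms are positive. With $A(u)=\sum_j\min\{w_j,u\}$ we have $S_i(D)=\min\{A(D),A(w_i)\}/D$. Hence $S_i/S_k$ is at least $1$ and non-decreasing in $D$. So on $[D',D]$ the difference $\ell_i-\ell_k$ is non-negative and non-decreasing, while $\ell_k$ is positive and non-increasing. Therefore $\ell_i/\ell_k$ is non-decreasing there, which is~\eqref{eq:tp}.

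Now let $k$ attain the maximum in $\Lambda(b,D)$ and let $i$ attain it in $\Lambda(a,D')$. The left-hand side of (ii) equals $\ell_k(D)\ell_i(D')/(\rho_k(b)\rho_i(a))$. If $i\le k$, then by~\eqref{eq:tp} it is at most $\frac{\ell_i(D)}{\rho_i(a)}\cdot\frac{\ell_k(D')}{\rho_k(b)}$. If $i>k$, it is at most $\frac{\ell_k(D)}{\rho_k(a)}\cdot\frac{\ell_i(D')}{\rho_i(b)}$, because $\rho_j(a)/\rho_j(b)$ increases with $j$. Both products are at most $\Lambda(a,D)\Lambda(b,D')$.
\end{proof}

The second lemma turns a gap between two values of $\Lambda$ into a won comparison. Given $\delta$, let $D(b)$ be the smallest $D\ge0$ with $(1+\delta)\Lambda(b,D)\le\kappa/n$.

\begin{lemma}\label{lem:win}
Let $0<\delta\le1$ depend only on $\Theta$, and let $a,b\in\Theta$. If $\Lambda(a,D(b))\ge(1+\delta)^2\Lambda(b,D(b))$, then $b$ wins a comparison against $a$ with probability at least $1-\xi(\kappa)$.
\end{lemma}

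\begin{proof}
Put $D=D(b)$ and $\lambda=\Lambda(b,D)$. If $D>0$ then $(1+\delta)\lambda n=\kappa$ by continuity. If $D=0$ then $(1+\delta)\lambda n\le\kappa$ and $\lambda\ge\ln n$. In both cases $\lambda\ge\frac12\min\{\kappa/n,\ln n\}$. Theorem~\ref{thm:time} with $\eps=\delta/2$ and $s=\delta\lambda/2$ gives
\[
T_b(D)\le(1+\delta)\lambda n<T_a(D)
\]
with probability at least $1-\xi(\kappa)/2$. If $D>0$, this means that $b$ has strictly higher fitness at time $\kappa$. If $D=0$, it means that $b$ finds the optimum within the cutoff time and earlier than $a$. Either way $b$ wins the round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
(i) Take $\delta$ from Lemma~\ref{lem:shape} and write $\chi^*=\chi^*(\kappa)$. Suppose that $b$ lies strictly between $\chi^*$ and $a$. By definition $D_\kappa\le D(b)$. If $D(b)>0$, then
\[
\Lambda(\chi^*,D(b))\le\kappa/n=(1+\delta)\Lambda(b,D(b)).
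\]
If $D(b)=0$, then $D_\kappa=0$ and $\Lambda(\chi^*,0)\le\Lambda(b,0)$. In both cases Lemma~\ref{lem:shape}(i) forces $\Lambda(a,D(b))\ge(1+\delta)^2\Lambda(b,D(b))$, so $b$ beats $a$ by Lemma~\ref{lem:win}. This settles all pairs of neighbours that do not contain $\chi^*$.

If $\chi^*$ has only one neighbour, let $P$ consist of these two values. Otherwise apply Lemma~\ref{lem:shape}(i) to $\chi^*$ and its two neighbours at the target $D(\chi^*)$. By Lemma~\ref{lem:win}, $\chi^*$ beats one of them. Let $P$ consist of $\chi^*$ and the other.

(ii) Choose $C'$ so that $\xi=\xi(\kappa)\le1/6$, and let $X$ be the distance of the active value from $P$. While $X\ge1$, a step decreases $X$ with probability at least $(1-\xi)/2$. Any step increases $X$ with probability at most $\xi/2$. So the drift towards $P$ is at least $1/3$, and the first claim follows by additive drift, as in~\cite{hos20}.

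For the second claim, let $\Psi=2^X$ if $X\ge1$ and $\Psi=0$ otherwise. Since $1-(1-\xi)/4+\xi/2\le7/8$, the expected value of $\Psi$ after one step is at most $\frac78\Psi+\xi$. Iterating this and applying Markov's inequality gives the bound.

(iii) Let $\kappa<\kappa'$, so that $D_{\kappa'}\le D_\kappa$, and let $a=\chi^*(\kappa)$. Every $b>a$ in $\Theta$ has $0<\Lambda(a,D_\kappa)\le\Lambda(b,D_\kappa)$. By Lemma~\ref{lem:shape}(ii), $\Lambda(a,D_{\kappa'})\le\Lambda(b,D_{\kappa'})$. Hence $\chi^*(\kappa')\le a$. Finally, each $\rho_i(\chi)$ is strictly increasing on $(0,1]$, so no $\chi<1$ is a minimiser if $1\in\Theta$.
\end{proof}

\subsection{Analysis of the Cutoff Time Required When Tuning for Linear Functions}

Suppose now that the aim is to minimise the optimisation time, so that the desired value is $\chi=1$. The Optimisation time metric needs cutoff times of order $n\log n$ for this~\cite{hos22}. The next theorem shows that the saving offered by the Best fitness metric is governed by the spread of the weights.

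\begin{theorem}\label{thm:cutoff}
Let $1\in\Theta$ and $W\ge2$. Each of the following comparisons has the stated outcome with probability at least $1-\xi(\kappa)$.
\begin{enumerate}[(i)]
\item On every linear function with $w_1/w_n\le W$, and for every $\kappa\ge C'n\ln W$, the value $1$ wins against any other value.
\item Let $2\in\Theta$, let $W\le n$ and let $n$ be even. If half of the weights are $W$ and the others are $1$, then for every $\kappa\le n\ln(W/2)$ the value $2$ wins against the value $1$.
\item Let $b\in\Theta$ with $b>1$. On \textsc{BinVal} with $\kappa=\lfloor (e\,n\ln n)/b\rfloor$, the value $b$ wins against any other value.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we verify the condition of Lemma~\ref{lem:win}.

(i) Since $\chi e^{-\chi}$ has its unique maximum at $1$, we can choose $\delta$ with $\rho_n(1)\ge(1+\delta)^3\rho_n(a)$ for all $a\in\Theta\setminus\{1\}$. This already suffices if $D(1)=0$. Comparing terms in~\eqref{eq:Lambda} gives $S_1\le WS_n$, so $\ell_n\ge\ell_1-\ln W$. Also $\Lambda(1,D)\le\ell_1(D)/\rho_n(1)$. Hence
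\[
\Lambda(a,D)\ge\frac{\ell_1(D)-\ln W}{\rho_n(a)}\ge(1+\delta)^3\Lambda(1,D)-\beta\ln W .
\]
If $D(1)>0$, then $(1+\delta)\Lambda(1,D(1))=\kappa/n$, and the condition holds once $\delta\kappa/n\ge\beta\ln W$.

(ii) For $D\ge n$ we have $\ell_i=0$ for $i>n/2$ and $\ell_i=\ell_1$ for $i\le n/2$. So $\Lambda(\chi,D)=\ell_1(D)/\rho_{n/2}(\chi)$ in this range. As $\ell_1(n)=\ln((W+1)/2)$ and $\rho_{n/2}(2)\to2/e<1$, we have $\Lambda(2,n)>\kappa/n$ and thus $D(2)>n$. The ratio $\rho_{n/2}(2)/\rho_{n/2}(1)$ tends to $2/\sqrt e>1.2$, so $\delta=0.05$ works.

(iii) For $D=w_k$ we have $k\le S_i\le n$ if $i\le k$, and $S_i\le n2^{k-i}$ if $i>k$. In particular $\ell_i=0$ for $i\ge k+\log_2n$. For fixed $\theta\in(0,1)$ this gives
\[
\Lambda(\chi,w_{\lceil\theta n\rceil})=(1\pm o(1))\,\frac{e^{\chi\theta}}{\chi}\,\ln n .
\]
Let $\theta_\delta=(1-\ln(1+\delta))/b$. By monotonicity in $D$, for every small fixed $\zeta>0$ and large $n$ the target $D(b)$ lies between the targets belonging to $\theta_\delta-\zeta$ and $\theta_\delta+\zeta$. Therefore $\Lambda(a,D(b))/\Lambda(b,D(b))$ converges to $(b/a)e^{(a-b)\theta_\delta}$. As $\delta\to0$ this limit tends to $(b/a)e^{a/b-1}$, which exceeds $1$ for $a\ne b$. So a sufficiently small constant $\delta$ works.
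\end{proof}

\section{Tuning the \EA for \SAT}\label{sec:sat}

We now show that none of this structure survives in degree two. Fix a compact interval $I\subset(0,\infty)$ with right endpoint $\phi$. Constants in this section may depend on $I$, and $n$ is sufficiently large.

A \emph{profile} is a pair of functions $\tau\colon I\to(0,1]$ and $G\colon I\times[0,\infty)\to[0,1]$ such that $G(\chi,\cdot)$ is non-decreasing, $G(\chi,0)=0$, and $G(\chi,t)=1$ for $t\ge\tau(\chi)$. We regard $G(\chi,t)$ as the desired fitness at time $t$ and $\tau(\chi)$ as the desired optimisation time, both rescaled. The profile is \emph{$L$-Lipschitz} if $\tau$ and $G$ are $L$-Lipschitz in each argument. This forces $L\ge1$. The profile and $L$ may depend on $n$. Put
\[
q=\lfloor n^{1/70}\rfloor,\qquad N=nq^4,\qquad t_0=\lceil n\ln^2n\rceil .
\]

\begin{theorem}\label{thm:universal}
For every $L$-Lipschitz profile there is a \SAT instance with $n$ variables, at most $n^7$ clauses and no local optima such that the following holds for every $\chi\in I$. With probability $1-O(n^{-1/6})$, the \EA with mutation rate $\chi/n$ satisfies
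\[
1-\frac{g(x_t)}{n^3}=G\Bigl(\chi,\frac tN\Bigr)\pm O\Bigl(\frac Lq\Bigr)\quad\text{for all }t\ge t_0,
\qquad\text{and}\qquad
\frac TN=\tau(\chi)\pm O\Bigl(\frac Lq\Bigr).
\]
Moreover, $\E[T]/N=\tau(\chi)\pm O(L/q)$.
\end{theorem}

The idea is to make the algorithm measure its own mutation rate. Almost all bits are \emph{ballast} of weight $2$, and they soon take the value $1$. A gain of $1$ elsewhere is then accepted only if no ballast bit flips with it, whereas a gain of $3$ can pay for one ballast bit. So two chains of bits with these gains act as clocks whose speeds have ratio about $1+\chi$. When the slow clock stops, the reading of the fast clock selects a \emph{track}, whose weights trace out the curve prescribed for the measured rate. A set of \emph{key} bits erases the random initial state beforehand.

\paragraph{The gadget.}
Let $M=q^3$ and $M'=\lceil\phi+2\rceil M$. For $0\le k\le M'$, let $\chi_k$ be the point of $I$ closest to $k/M-1$, and let $m_k=\lceil\chi_k\tau(\chi_k)q^4\rceil$. The \emph{gadget} $U$ consists of $O(q^7)$ bits, arranged in chains:
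\begin{itemize}
\item the slow clock $a_1\prec\dots\prec a_M$, with weights $\omega(a_i)=1$;
\item the fast clock $b_1\prec\dots\prec b_{M'}$, with weights $\omega(b_i)=3$;
\item for each $k$, the track $e_{k,1}\prec\dots\prec e_{k,m_k}$, with weights $\omega(e_{k,l})=V_{k,l}-V_{k,l-1}$, where
\[
V_{k,0}=M+3k,\qquad
V_{k,l}=\Bigl\lfloor n^3G\Bigl(\chi_k,\frac{l}{\chi_kq^4}\Bigr)\Bigr\rfloor+3nl\quad(0<l<m_k),\qquad
V_{k,m_k}=n^3+n^2 .
\]
\end{itemize}
All track weights lie strictly between $2n$ and $2n^3$, and
\begin{equation}\label{eq:V}
V_{k,l}/n^3=G\bigl(\chi_k,\,l/(\chi_kq^4)\bigr)\pm O(1/n)\qquad\text{for }1\le l\le m_k .
\end{equation}

Add the relations $a_M\prec e_{k,1}$ for all $k$ and $b_k\prec e_{k,1}$ for $k\ge1$, and take the transitive closure. For $k<M'$, declare every bit of track $k$ to be in \emph{conflict} with every bit $v\succeq b_{k+1}$.

For a search point $x$, let $X\subseteq U$ be the set of gadget bits with value $1$. Let $\viol(X)$ be the number of pairs $u\prec v$ with $v\in X$ and $u\notin X$, plus the number of conflicting pairs inside $X$. Call $X$ \emph{legal} if $\viol(X)=0$. A legal set is of one of two kinds. Either it consists of a prefix of each clock, or it consists of the whole slow clock, the bits $b_1,\dots,b_k$ and the first $l\ge1$ bits of track $k$. In the second case its weight is $\omega(X)=V_{k,l}$, and we call it \emph{complete} if $l=m_k$.

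\paragraph{The instance.}
Take $q^{20}$ further bits as key bits, and let $z(x)$ be the number of them with value $0$. Gadget bits and key bits are called \emph{special}, and their number is $m=O(q^{20})$. The other $n-m$ bits are ballast. Define
\begin{equation}\label{eq:f}
f(x)=2\sum_{i\text{ ballast}}x_i+\omega(X)-n^4\viol(X)-n^6z(x)\,(1+|X|).
\end{equation}
Up to an additive constant, $f$ counts the satisfied clauses in the following list:
\begin{itemize}
\item two copies of $(x_i)$ for each ballast bit, and $\omega(v)$ copies of $(x_v)$ for each $v\in U$;
\item $n^4$ copies of $(x_u\vee\neg x_v)$ for each $u\prec v$, and of $(\neg x_u\vee\neg x_v)$ for each conflict;
\item $n^6$ copies of $(x_y)$ for each key bit $y$, and of $(x_y\vee\neg x_v)$ for each key bit $y$ and each $v\in U$.
\end{itemize}
There are $O(n^6q^{27})\le n^7$ clauses in total.

\begin{lemma}\label{lem:nolocal}
The instance has no local optima. Its optima are the points at which all key and ballast bits are $1$ and $X$ is complete. If $z(x)=0$ and $X$ is not complete, then flipping a suitable gadget bit strictly improves $x$.
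\end{lemma}

\begin{proof}
Setting a key or ballast bit to $1$ is always an improvement. Let $z(x)=0$. A legal set that is not complete has a legal extension by one bit, and this is an improvement.

If $X$ is not legal, then some $v\in X$ has a predecessor outside $X$ or is in conflict with an element of $X$. Both properties pass to all successors of $v$, so we can choose $v$ maximal in $X$. Removing $v$ then destroys a violation and creates none, which gains at least $n^4-2n^3>0$.

The remaining points all have the same fitness, since every complete set has weight $n^3+n^2$. So they are the optima.
\end{proof}

The next two lemmas, proved in Appendix~\ref{app:sat}, describe a typical run and bound the cost of an atypical one. We write $X_t$ for the set $X$ at time $t$.

\begin{lemma}\label{lem:run}
For every $\chi\in I$, with probability $1-O(q^{-13})$ there are an index $k$ and times $t_0<t_1\le t_2$ with
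\[
|\chi_k-\chi|=O(1/q),\qquad t_1=O(nq^3),\qquad t_2=N\bigl(\tau(\chi_k)\pm O(1/q)\bigr),\qquad t_2\le T\le t_2+t_0,
\]
such that the following holds. For $t_0\le t\le t_2$ we have $z(x_t)=0$ and $X_t$ is legal. For $t_0\le t<t_1$ the set $X_t$ contains no track bit. For $t_1\le t\le t_2$ it contains $l=\chi q^4t/N\pm O(q^3)$ bits of track $k$, where $l\ge1$. The set $X_{t_2}$ is complete.
\end{lemma}

\begin{lemma}\label{lem:worst}
For every $\chi\in I$ and every starting point, $\E[T]\le2nq^{15}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Assume the event of Lemma~\ref{lem:run}, and note that $q^{-13}=O(n^{-1/6})$. The claim about $T$ follows because $\tau$ is $L$-Lipschitz and $t_0/N=O(1/q)$.

For $t_0\le t\le t_2$ we have $1-g(x_t)/n^3=\omega(X_t)/n^3\pm O(1/n)$. Before $t_1$, both this quantity and $G(\chi,t/N)\le Lt/N$ are $O(L/q)$. Between $t_1$ and $t_2$ we have $l/(\chi_kq^4)=t/N\pm O(1/q)$, so~\eqref{eq:V} and the Lipschitz condition give the claim. After $t_2$ the deficit is at most $2n$, while $G(\chi,t/N)\ge G(\chi,t_2/N)\ge1-O(L/q)$.

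The lower bound on $\E[T]$ is immediate. For the upper bound, a run is unfinished at time $N(\tau(\chi)+O(L/q))$ with probability $O(q^{-13})$. By Lemma~\ref{lem:worst} and the Markov property, the remaining time contributes $O(q^{-13}\cdot nq^{15})=O(N/q^2)$ to the expectation.
\end{proof}

\subsection{Analysis of ParamRLS-F Tuning for \SAT}

From now on $J\le n^{1/250}$ is a positive integer, and $\Theta\subset I$ is a parameter space whose values differ pairwise by at least $1/J$. Thus $|\Theta|=O(J)$ may be polynomially large. A \emph{ranking} is a bijection $\pi\colon\Theta\to[|\Theta|]$. We say that comparisons \emph{follow} $\pi$ if, for any two values, the one with the smaller rank wins with probability $1-O(n^{-1/6})$.

\begin{theorem}\label{thm:rankings}
There are \SAT instances without local optima with the following properties.
\begin{enumerate}[(i)]
\item Let $\pi_0,\pi_1,\dots,\pi_J$ be any rankings. There is an instance on which comparisons with cutoff time $\lceil jN/(2J)\rceil$ follow $\pi_j$ for every $j\in[J]$, while the expected optimisation time increases with the rank in $\pi_0$.
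\item Fix $\Theta$, a ranking $\pi$ and constants $K>1$ and $0<\eps<1/2$. There is an instance, with smallest expected optimisation time $T^*$ over $\Theta$, on which comparisons follow $\pi$ for all cutoff times in $[\eps T^*,(1-\eps)T^*]$. The expected optimisation time decreases with the rank in $\pi$, and it is at least $KT^*$ for the value ranked first.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $r_j(\chi)=\pi_j(\chi)/(|\Theta|+1)$ on $\Theta$. Extend $r_j$ to $I$ linearly between neighbours and constantly beyond the extreme values. Put $\tau=(3+r_0)/4$. Let $G(\chi,\cdot)$ be piecewise linear through $(0,0)$, the points $\bigl(j/(2J),\,(j-r_j(\chi))/J\bigr)$ for $j\in[J]$, and $(\tau(\chi),1)$. This is an $O(J)$-Lipschitz profile. Distinct values in $\Theta$ differ by $\Omega(J^{-2})$ in $G(\cdot,j/(2J))$ and in $\tau$. The error in Theorem~\ref{thm:universal} is $O(J/q)=o(J^{-2})$.

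(ii) Choose a Lipschitz function $\tau\colon I\to[1/(2K),1]$ that on $\Theta$ decreases strictly with the rank, from $1$ to $1/(2K)$. Let $G(\chi,\cdot)$ be piecewise linear through $(0,0)$, $\bigl((1-\eps/2)/(2K),\,\tau(\chi)/2\bigr)$ and $(\tau(\chi),1)$. This profile is $O(1)$-Lipschitz, so $T^*=(1\pm o(1))N/(2K)$. The stated cutoff times fall into the first linear piece, where distinct values differ by $\Omega(1)$ in $G$, in the order given by $\pi$.
\end{proof}

Part (i) includes landscapes in which every second value is a local optimum, as well as landscapes whose optimum increases with the cutoff time. Part (ii) shows that observing a unimodal landscape gives no guarantee about longer runs. If $\pi$ is unimodal, then ParamRLS-F climbs it efficiently and arrives at the value with the worst optimisation time.

\subsection{Analysis of Optimisation Time-Based Comparisons When Tuning for \SAT}

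Longer runs do not restore any structure. Taking $G(\chi,t)=\min\{1,t/\tau(\chi)\}$ in Theorem~\ref{thm:universal} shows that every positive Lipschitz function on $I$ is, up to scaling, a uniform limit of expected optimisation times. In particular the best rate in $I$ can be placed anywhere, including the range $\chi<1$ that is not covered by~\cite{kelley2}.

On unimodal landscapes a polylogarithmic number of comparisons suffices to find the optimum~\cite{hosfast}. Our last theorem rules this out here. It allows $\kappa=\infty$, so it covers comparisons of uncapped optimisation times.

\begin{theorem}\label{thm:exhaustive}
Let $K>1$ be a constant. Consider any configurator that learns about the instance only through the outcomes of at most $k$ comparisons, each with a cutoff time of its choice in $[N/J,\infty]$. There is a \SAT instance without local optima on which it returns a value whose expected optimisation time is within a factor $K$ of the best in $\Theta$ with probability at most $(2k+1)/|\Theta|+o(1)$.
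\end{theorem}

\begin{proof}
We may assume $k\le|\Theta|$. Choose $\theta\in\Theta$ uniformly at random. Put $\tau(\theta)=1/(3K)$, and let $\tau$ be $1-i/(2|\Theta|)$ at the $i$-th value of $\Theta$ whenever that value is not $\theta$. Extend $\tau$ as in the previous proof and let $G(\chi,t)=\min\{1,t/\tau(\chi)\}$. This profile is $O(J)$-Lipschitz, and on its instance only $\theta$ is within a factor $K$ of the best.

Let $a,b\in\Theta$ with $\tau(a)<\tau(b)$, so that $\tau(b)-\tau(a)=\Omega(1/J)$. For $1/J\le t\le(\tau(a)+\tau(b))/2$ we have $G(a,t)-G(b,t)=\Omega(J^{-2})$. For larger $t$, on the event of Theorem~\ref{thm:universal} the value $a$ finds an optimum before time $tN$ and before $b$ does. So every permitted comparison is won by $a$ with probability $1-O(n^{-1/6})$. At a cost of $o(1)$ in probability, we may therefore replace all outcomes by these error-free ones.

Error-free outcomes that do not involve $\theta$ do not depend on $\theta$. Fix the random choices of the configurator and answer each comparison in favour of the larger value. Its comparisons and its output then name at most $2k+1$ values. If $\theta$ is not among them, the configurator behaves in exactly this way and fails. Averaging over $\theta$ completes the proof.
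\end{proof}

\section{Conclusions}

Earlier analyses of individual benchmarks suggested that the mutation rate has a benign landscape whose optimum falls as the cutoff time grows. We proved that both statements hold for all linear functions, by determining the time that the \EA needs for every fitness target. The same formula shows that the advantage of the Best fitness metric ranges from a logarithmic factor for bounded weights to essentially nothing for \textsc{BinVal}. In degree two the landscape can have any shape at any cutoff time, even when the instance has no local optima and every rate under consideration solves it in expected polynomial time.

Our \SAT instances are artificial, and we made no attempt to optimise the exponents in their construction. They do not contradict the experiments of Pushak and Hoos. They show that an explanation of such observations for the mutation rate has to use properties of the instances beyond low degree and the absence of local optima. Whether random \SAT instances have unimodal landscapes remains open, as does the case of linear functions with cutoff times below the threshold $C'n$.

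\appendix

\section{Omitted Proofs from Section~\ref{sec:linear} (Linear Functions)}\label{app:linear}

Since $T(0)=T(w_n/2)$ and $\Lambda(0)=\Lambda(w_n/2)$, we assume $D>0$ throughout. We abbreviate $\Lambda=\Lambda(D)$ and $S_i=S_i(D)$, and we put $w_{n+1}=0$.

\subsection{Proof of Theorem~\ref{thm:time}(i)}

We need a potential function for each level $u$ at which the weights may be capped. The following helper lemma says that such a potential decays at a rate close to $\rho_i/n$, apart from an error that is controlled by the potential with a lower cap.

\begin{lemma}\label{lem:drift}
Let $0<\eta\le1/(4\beta)$, $\alpha=\beta/\eta$ and $\Gamma=e^\alpha$. There are functions $\Phi_u\colon\{0,1\}^n\to\mathbb R$ for $u\ge0$ such that
\begin{equation}\label{eq:sandwich}
\sum_{j:\,x_j=0}\min\{w_j,u\}\le\Phi_u(x)\le\Gamma\sum_{j:\,x_j=0}\min\{w_j,u\}
\end{equation}
and, for all $i\in[n]$,
\begin{equation}\label{eq:drift}
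\E[\Phi_u(x_{t+1})\mid x_t]\le\Bigl(1-\frac{\rho_i-2\eta}{n}\Bigr)\Phi_u(x_t)+\frac{2\alpha\beta\Gamma}{n}\,\Phi_{\min\{u,w_{i+1}\}}(x_t).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Phi_0=0$. For $u>0$ define
\[
\gamma_j=\Bigl(1+\frac\alpha n\Bigr)^{n-j},\qquad
\sigma_j=\min\Bigl\{1,\ \min_{j\le k\le n}\frac{u\gamma_k}{w_k}\Bigr\},\qquad
h_j=\sigma_jw_j,\qquad
\Phi_u(x)=\sum_{j:\,x_j=0}h_j .
\]
The $\sigma_j$ are non-decreasing in $j$. Since $1\le\gamma_k\le\Gamma$ and $w_j\ge w_k$ for $k\ge j$, we have $\min\{w_j,u\}\le h_j\le\min\{w_j,u\gamma_j\}$. This gives~\eqref{eq:sandwich}.

Let $Q_j=\{l:\sigma_l>\sigma_j\}$. We claim that
\begin{equation}\label{eq:Q}
\sum_{l\in Q_j}h_l\le\frac n\alpha\,h_j .
\end{equation}
If $\sigma_j=1$, then $Q_j$ is empty. Otherwise $\sigma_j=u\gamma_k/w_k$ for some $k\ge j$. Then $\sigma_k\le\sigma_j$, so every element of $Q_j$ exceeds $k$. Summing a geometric series, the left-hand side of~\eqref{eq:Q} is at most
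\[
u\sum_{l>k}\gamma_l\le\frac n\alpha\,u\gamma_k=\frac n\alpha\,\sigma_jw_k\le\frac n\alpha\,h_j .
\]

Fix $x=x_t$ and let $x'$ be the offspring. If no 0-bit flips, then $x_{t+1}=x$. Otherwise let $j$ be the smallest index of a flipped 0-bit. Every flipped 0-bit $l$ has $\sigma_l\ge\sigma_j$, and every flipped 1-bit $l\notin Q_j$ has $\sigma_l\le\sigma_j$. Therefore
\begin{equation}\label{eq:step}
\Phi_u(x)-\Phi_u(x_{t+1})\ge\sigma_j\max\{0,\,f(x')-f(x)\}-\sum_{l\in F\cap Q_j}h_l
\end{equation}
if $x'$ is accepted. If $x'$ is rejected, then~\eqref{eq:step} holds because its right-hand side is at most $0$.

By $\beta$-regularity and~\eqref{eq:Q}, the expectation of the subtracted sum is at most
\[
\sum_{j:\,x_j=0}\ \sum_{l\in Q_j}\frac{\beta}{n^2}\,h_l\le\frac\eta n\,\Phi_u(x).
\]

For the first term, call a 0-bit $j$ \emph{heavy} if $w_j\ge\alpha w_{i+1}$, and \emph{light} otherwise. A heavy bit has $j\le i$, as $\alpha>1$. Consider the event $F\cap[i]=\{j\}$, which has probability $\rho_i/n$. On this event $j$ is the smallest flipped 0-bit and $f(x')-f(x)\ge w_j-w_{i+1}|F\setminus[i]|$. So the event contributes at least
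\[
\sigma_j\Bigl(\frac{\rho_i}{n}\,w_j-n\cdot\frac{\beta}{n^2}\,w_{i+1}\Bigr)\ge\frac{\rho_i-\eta}{n}\,h_j
\]
to the expectation of the first term. These events are disjoint for different $j$, and the first term is never negative. Altogether,
\[
\E[\Phi_u(x)-\Phi_u(x_{t+1})]\ge\frac{\rho_i-2\eta}{n}\,\Phi_u(x)-\frac{\rho_i}{n}\sum_{j\text{ light}}h_j .
\]
A light bit satisfies $h_j\le\Gamma\min\{w_j,u\}\le\alpha\Gamma\min\{w_j,u,w_{i+1}\}$. Now~\eqref{eq:sandwich} and $\rho_i\le2\beta$ give~\eqref{eq:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(i)]
Apply Lemma~\ref{lem:drift} with $\eta=\eps/(8\beta)$, and put $B=2\alpha\beta\Gamma$. Choose $0=i_0<i_1<\dots<i_K=n$ with $i_{k+1}-i_k\le\lceil n/\alpha\rceil$ and $K\le\lceil\alpha\rceil$. Define
\[
u_k=\min\{D,w_{i_k+1}\},\qquad y_k(t)=\E[\Phi_{u_k}(x_t)]/D\qquad(0\le k\le K),
\]
and $r_k=\rho_{i_k+1}$ for $k<K$. Note that $y_K=0$. By~\eqref{eq:rho} we have $\rho_{i_{k+1}}\ge r_k-\eta$. So~\eqref{eq:drift} with $i=i_{k+1}$, together with~\eqref{eq:sandwich}, gives for $k<K$
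\[
y_k(t+1)\le\Bigl(1-\frac{r_k-3\eta}{n}\Bigr)y_k(t)+\frac Bn\,y_{k+1}(t),\qquad
y_k(0)\le\Gamma S_{i_k+1}\le\Gamma e^{r_k\Lambda}.
\]
The coefficients are non-negative, since $r_k\le n$ by definition.

We solve this triangular system by comparison with
\[
E_k(t)=\sum_{l=k}^{K-1}e^{r_l\Lambda}\Bigl(1-\frac{r_l-4\eta}{n}\Bigr)^t .
\]
We have $E_{k+1}\le E_k$. As the $r_l$ are non-increasing, we also have $E_k(t+1)\ge(1-(r_k-4\eta)/n)E_k(t)$. Let $C_K=0$ and $C_k=\max\{\Gamma,BC_{k+1}/\eta\}$. We show that $y_k(t)\le C_kE_k(t)$, by downward induction on $k$ and, for fixed $k$, by induction on $t$. The cases $k=K$ and $t=0$ are clear, and
\[
y_k(t+1)\le\Bigl(1-\frac{r_k-3\eta}{n}\Bigr)C_kE_k(t)+\frac\eta n\,C_kE_k(t)\le C_kE_k(t+1).
\]

If $g(x_t)>D$, then~\eqref{eq:sandwich} gives $\Phi_{u_0}(x_t)\ge\min\{g(x_t),D\}=D$. By Markov's inequality,
\[
\Pr(T(D)>t)\le y_0(t)\le C_0\sum_{l<K}\exp\bigl(r_l\Lambda-(r_l-4\eta)\,t/n\bigr).
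\]
Since $r_l\ge1/\beta$, we have $r_l-4\eta\ge(1-\eps/2)r_l$. This is at least $r_l/(1+\eps)$ and at least $1/(2\beta)$. For $t=\lfloor(1+\eps)n\Lambda+sn\rfloor$, each summand is therefore at most $e^{1-s/(2\beta)}$. Finally, $C_0$ and $K$ are bounded in terms of $\beta$ and $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}(ii)}

Let $Z_t$ be the number of 0-bits of $x_t$, and let $R=n^{-2}\sum_{t\ge0}Z_t$. This quantity will bound the total effect of mutations that flip several 0-bits.

\begin{lemma}\label{lem:R}
There is a constant $C_1=C_1(\beta)$ such that $\Pr(R>kC_1)\le2^{-k}$ for all integers $k\ge0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:drift} with $\eta=1/(4\beta)$, $u=w_n$ and $i=n$ gives $\E[Z_t]\le\Gamma n(1-1/(2\beta n))^t$ from every starting point. Hence $\E[R]\le2\beta\Gamma$ and $\Pr(R>4\beta\Gamma)\le1/2$ from every starting point. Put $C_1=4\beta\Gamma+1$. When the partial sums of $R$ first exceed $kC_1$, they do so by at most $1$. By the strong Markov property, they go on to exceed $(k+1)C_1$ with probability at most $1/2$.
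\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}(ii)]
We may assume $\Lambda>0$. Let $i$ attain the maximum in~\eqref{eq:Lambda}, so that $S_i=e^{\rho_i\Lambda}$. Put $v_j=\min\{1,w_i/D,w_j/D\}$, write $v(\cdot)$ for sums of these values over a set, and let $Y_t$ be their sum over the 0-bits of $x_t$.

Consider one iteration from a point with $Y=Y_t>0$ and $Z=Z_t$. Let $F_0$ be the set of flipped 0-bits. If $F_0$ is empty, nothing changes. Otherwise $v(F_0)\le|F_0|$ implies $Y\le|F_0|\,(1+Y-v(F_0))$, and therefore
\begin{equation}\label{eq:inc}
\frac1{1+Y_{t+1}}-\frac1{1+Y}\le\frac{v(F_0)}{(1+Y)(1+Y-v(F_0))}\le\frac{1}{1+Y}\sum_{j\in F_0}\frac{v_j}{Y}\,|F_0| .
\end{equation}

We bound the contribution of a fixed 0-bit $j$. The bits in $[i]$ have the largest value of $v$. So if $F_0=\{j\}$, then $Y$ can decrease only if no 1-bit in $[i]$ flips. There are $d\ge i-Z$ such bits. By~\eqref{eq:rho}, the probability that $j$ flips and none of them does is $\rho_{d+1}/n\le\rho_i/n+\beta Z/n^2$. For mutations that flip several 0-bits we use
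\[
\E\bigl[|F_0|\,\mathbf 1\{j\in F_0,\ |F_0|\ge2\}\bigr]\le2\E\bigl[(|F_0|-1)\,\mathbf 1\{j\in F_0\}\bigr]\le\frac{2\beta Z}{n^2}.
\]
The coefficients $v_j/Y$ of the 0-bits sum to $1$, so~\eqref{eq:inc} yields
\[
\E\Bigl[\frac1{1+Y_{t+1}}\Bigm|x_t\Bigr]\le\frac1{1+Y_t}\Bigl(1+\frac{\rho_i}{n}+\frac{3\beta Z_t}{n^2}\Bigr).
\]
This also holds if $Y_t=0$. Consequently
\[
M_t=\frac1{1+Y_t}\exp\Bigl(-\frac{\rho_it}{n}-\frac{3\beta}{n^2}\sum_{t'<t}Z_{t'}\Bigr)
\]
is a bounded supermartingale.

The variable $Y_0$ has mean $S_i/2$ and variance at most $S_i/4$. Chebyshev's inequality gives $\Pr(Y_0\le S_i/4)\le4/S_i$, so $\E[M_0]\le8/S_i$. At time $T(D)$, which is finite by part (i), we have $Y\le g/D\le1$. Optional stopping now gives
\[
\E\bigl[\exp(-\rho_iT(D)/n-3\beta R)\bigr]\le16\,e^{-\rho_i\Lambda}.
\]
By Markov's inequality, the probability that both $T(D)<n\Lambda-sn$ and $3\beta R\le\rho_is/2$ hold is at most $16e^{-\rho_is/2}$. Since $\rho_i\ge1/\beta$, Lemma~\ref{lem:R} shows that $\Pr(3\beta R>\rho_is/2)$ also decays exponentially in $s$. This proves (ii). The statement about $\E[T(D)]$ follows by integrating the two tail bounds.
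\end{proof}

\section{Omitted Proofs from Section~\ref{sec:sat} (\SAT)}\label{app:sat}

Fix $\chi\in I$. Let $p=\chi/n$, $p_1=p(1-p)^{n-1}=\Theta(1/n)$ and $H=nq^{15}$. We call a probability \emph{negligible} if it is $n^{-\omega(1)}$.

Iteration $t$ is \emph{bad} if it flips at least two special bits, or if $t>t_0$ and it flips a special bit together with a ballast bit of value $0$. Otherwise it is \emph{good}. The ballast can change the fitness by at most $2n$, so~\eqref{eq:f} gives the following rules for a good iteration that flips a special bit.
\begin{enumerate}[(R1)]
\item The flip of a key bit is accepted if and only if it is from $0$ to $1$.
\item If $z>0$, the flip of a gadget bit is accepted if and only if it is from $1$ to $0$.
\item If $z=0$, a flip that increases $\viol$ is rejected.
\item Let $z=0$ and $t>t_0$, and suppose that flipping $v\in U$ leaves $\viol$ unchanged. If this removes $v$ from $X$, it is rejected. If it adds $v$, it is accepted if and only if at most $\omega(v)/2$ ballast bits flip.
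\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:run}}

We first collect the facts that do not depend on the initialisation.

\begin{lemma}\label{lem:good}
From every starting point, the following statements all hold with probability $1-O(q^{-15})$.
\begin{enumerate}[(i)]
\item The first $H$ iterations are good.
\item $z(x_t)=0$ for $t_0\le t\le H$.
\item If the first time $t^*\ge t_0$ at which $X_t$ is complete satisfies $t^*\le H-t_0$, then $T\le t^*+t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z_t$ now denote the number of ballast bits of value $0$. An iteration that flips no special bit cannot increase $Z_t$. With probability $p_1Z_t$ an iteration flips exactly one of these bits and nothing else, which decreases $Z_t$. Some special bit flips with probability at most $mp$, and independently of this at most $\chi$ ballast bits flip in expectation. So
\[
\E[Z_{t+1}]\le(1-p_1)\E[Z_t]+mp\chi ,
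\]
and $\E[Z_t]\le n(1-p_1)^t+mp\chi/p_1=O(m)$ for $t\ge t_0$. Each iteration is therefore bad with probability at most $(mp)^2+mp\cdot p\cdot O(m)$. A union bound gives a total of $O(Hm^2/n^2)=O(q^{55}/n)=O(q^{-15})$.

(ii) Except with negligible probability, every key bit is flipped in one of the first $t_0$ iterations. The claim then follows from (i) and (R1).

(iii) Once $z=0$ and $X$ is complete, good iterations after $t_0$ reject all flips of special bits, by (R1), (R3) and (R4). Let $\hat Z_t$ equal $Z_t$ if all iterations up to $t$ are good, and $0$ otherwise. From time $t^*$ on, the conditional expectation of $\hat Z_t$ shrinks by a factor of $1-p_1$ or better in each iteration. After $t_0$ further iterations it is at most $n(1-p_1)^{t_0}$, which is negligible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
We work on the intersection of the event of Lemma~\ref{lem:good} with the events introduced below. Their probabilities are estimated without conditioning, and combined by a union bound.

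\emph{Erasing the initial state.} Suppose that $d$ key bits are initially $0$. The first times at which the individual bits belong to $F$ are independent and identically distributed. So a given gadget bit is first flipped strictly later than all $d$ of these key bits with probability at most $1/(d+1)$. As $d$ is binomial with parameters $q^{20}$ and $1/2$, we have $\E[1/(d+1)]\le2q^{-20}$. Hence, with probability $1-O(|U|q^{-20})=1-O(q^{-13})$, this happens for no gadget bit.

Since no two special bits flip together, every gadget bit is then flipped at some time when $z>0$. By (R2), $X$ is empty when $z$ reaches $0$. By (R3), it stays legal from then on. A legal set has at most two legal extensions by one bit, so $X$ grows in a good iteration with probability at most $2p$. As $2pt_0=O(\ln^2n)$, a Chernoff bound gives $|X_{t_0}|\le q$ except with negligible probability. In particular $X_{t_0}$ contains no track bit.

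\emph{Three counters.} Before each iteration after $t_0$ we designate one bit of the slow clock, one bit of the fast clock and one track bit. In each case we take the bit whose addition turns the legal set $X$ into a legal set. There is at most one such bit of each kind. If there is none, or if $X$ is not legal, we take an arbitrary fixed bit of that kind. Among the iterations $t_0+1,\dots,t_0+s$, let
\begin{itemize}
\item $N_a(s)$ count those that flip the designated slow bit and no ballast bit,
\item $N_b(s)$ count those that flip the designated fast bit and at most one ballast bit,
\item $N_e(s)$ count those that flip the designated track bit.
\end{itemize}
Whatever the past, an iteration is counted with probability
\[
p_a=p(1-p)^{n-m},\qquad
p_b=p_a\Bigl(1+\frac{(n-m)p}{1-p}\Bigr)=p_a\bigl(1+\chi\pm O(m/n)\bigr),\qquad
p_e=p,
\]
respectively. So each counter is a sum of independent Bernoulli variables with success probability $\Theta(1/n)$. By Chernoff bounds and a union bound, except with probability $Ne^{-\Omega(q)}$, all three counters are within $\sqrt{q(q+s/n)}$ of their means for all $s\le3N$. This deviation is $O(q^2)$ for $s=O(nq^3)$, and it is $O(q^3)$ throughout.

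By (R3) and (R4), no bit leaves $X$ after time $t_0$. Until a track is entered, each unfinished clock advances exactly when its counter does. Track weights exceed $2n$, so once the slow clock is finished, a track bit is added exactly when $N_e$ increases, until $X$ is complete.

\emph{Measuring the rate.} The slow clock finishes at $s=(M\pm O(q^2))/p_a$. The counter $N_e$ increases within $O(nq^2)$ further iterations. So a track is entered at a time $t_1=t_0+s_1$ with $s_1=(M\pm O(q^2))/p_a$, and $t_1=O(nq^3)$. Moreover,
\[
N_b(s_1)=p_bs_1\pm O(q^2)=(1+\chi)M\pm O(q^2)<M'-q .
\]
Thus the fast clock has not finished, and the index of the track is $k=(1+\chi)M\pm O(q^2)$. Since $\chi\in I$, we obtain $|\chi_k-\chi|\le|k/M-1-\chi|=O(1/q)$.

\emph{Following the track.} For $t_1\le t\le3N$, the number of bits of track $k$ in $X_t$ is
\[
\min\{m_k,\ N_e(t-t_0)-N_e(s_1)+1\}=\min\{m_k,\ pt\pm O(q^3)\},
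\]
and $pt=\chi q^4t/N$. Hence $X$ becomes complete at a time $t_2=(m_k\pm O(q^3))/p=N(\tau(\chi_k)\pm O(1/q))$, which is at most $2N$. Finally, Lemma~\ref{lem:nolocal} gives $T\ge t_2$, and Lemma~\ref{lem:good}(iii) gives $T\le t_2+t_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:worst}}

\begin{proof}
Start from any point and consider the event of Lemma~\ref{lem:good}. Between $t_0$ and $H$, rules (R3) and (R4) show that $\viol$ never increases and that every removal from $X$ decreases it. So there are $O(|U|^2)$ removals, and the number of additions exceeds this by at most $|U|$. Hence $X$ changes $O(q^{14})$ times.

While $z=0$ and $X$ is not complete, Lemma~\ref{lem:nolocal} provides a gadget bit whose flip is an improvement. Designate such a bit before each iteration, or an arbitrary gadget bit if there is none. An iteration flips precisely the designated bit with probability $p_1$, whatever the past. By a Chernoff bound, this happens $\Omega(q^{15})$ times in the $\lfloor H/2\rfloor$ iterations after $t_0$, except with negligible probability. This exceeds the number of possible changes, so $X$ is complete by time $t_0+H/2$.

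By Lemma~\ref{lem:good}(iii), we conclude that $\Pr(T\le H)\ge1/2$ from every starting point. Repeating the argument in consecutive phases of length $H$ gives $\E[T]\le2H$.
\end{proof}

\end{document}
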